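# Noise-Induced Local Minima in Moment-Constrained Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multireference alignment (MRA), a signal of length $L$ is estimated from noisy copies with unknown circular shifts. Moment-constrained alignment (MCA) does this by minimizing an alignment loss over the torus of signals with the correct power spectrum. With infinite data, this loss is a Gaussian blur of a function whose only local minima are the shifts of the true signal. Flipping the signs of Fourier coefficients of that signal always gives a critical point. We ask how many of these sign flips the noise can turn into local minima. For odd $L$ and a non-vanishing spectrum, the answer is none at low noise, and $2^{\Theta(L)}$ in the worst case at high noise. In our examples the true signal remains the global minimizer, yet randomly initialized MCA finds it with probability exponentially small in $L$. Spurious minima occur for every odd $L\ge 13$. The constructions also apply to the bispectrum objective that governs the MRA likelihood at high noise, where odd-length examples were known for $L\ge 53$.

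## 1. Introduction

*Multireference alignment* (MRA) asks for a signal $x\in\mathbb R^L$, given observations
$$\xi_i=\sigma_{r_i}(x)+\epsilon_i,\qquad i=1,\dots,N.$$
Here $\sigma_r(x)[n]=x[n-r]$ is a circular shift, the $r_i$ are unknown, and the $\epsilon_i$ are independent white Gaussian noise vectors of variance $\tau^2$. The model isolates one difficulty of cryo-electron microscopy: at low signal-to-noise ratio (SNR), no single observation can be aligned reliably. Many reconstruction methods descend a non-convex objective, so their success depends on its local minima.

**Aligning Methods.** Iterated template alignment shifts each observation to match a template and replaces the template by the average. The resulting estimator is inconsistent at high noise [4], and on pure noise the average reproduces the Fourier phases of the template [1].

Shahverdi, Ström and Andén [9] introduced *moment-constrained alignment* (MCA), which projects each average onto the *phase manifold* $\mathcal M$ of signals with the power spectrum of $x$. With infinite data, MCA descends the loss
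$$\mathcal L(z;x,\tau)=\tfrac12\,\mathbb E\min_r\|z-\sigma_r(x+\epsilon)\|^2,\qquad z\in\mathcal M .$$
They proved that this loss is a Gaussian convolution of the noiseless loss. For $L=2d+1$, they also proved that the $2^d$ *sign flips*, defined by $\hat z[k]=\pm\hat x[k]$, are critical points. They conjectured that there are no others up to shift, that $x$ and $-x$ are the global minimum and maximum, and that all remaining sign flips are saddles.

**Non-aligning Methods.** At low SNR, maximizing the marginal likelihood amounts to matching moments [5, 7], and expectation–maximization converges slowly [2]. Fan, Sun, Wang and Wu [5] reduced the high-noise likelihood landscape to a function of the Fourier phases, which is an instance of the bispectrum objective of [3]. They exhibited spurious local minima for even $L\ge6$ and odd $L\ge53$, and reported numerical evidence for odd $L\ge13$. Theirs is the closest earlier work to ours. It treats neither hard alignment nor the growth of the number of minima with $L$.

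In this work, we ask: *how many of the sign flips can noise turn into local minima?* Gaussian blurring can create critical points in dimension two and higher [12], so the convolution formula leaves the question open. For odd $L$ and non-vanishing spectra, we prove the following.

- At low noise, no signal has a spurious local minimum (Theorem 3.1).
- For $L\ge7$ and almost every signal, additional critical points branch off from $-x$ at some noise level (Theorem 3.4).
- For every $L\ge13$, a sign flip other than $x$ can be a local minimum at high noise (Theorem 4.2).
- For large $L$, at least $2^{\lfloor L/140\rfloor-2}$ sign flips can be local minima at once (Theorem 4.6). This is our main result. There are only $2^d$ sign flips, so the exponent has the optimal order.
- For these signals, MCA from a random start succeeds with exponentially small probability (Theorem 5.2).

In particular, the conjecture of [9] is false, although its prediction about local minima holds at low noise.

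Section 2 expresses the derivatives of the loss through ties between shifts. Section 3 studies the two extreme noise regimes, Section 4 constructs the spurious minima, and Section 5 analyzes the MCA iteration. The more technical proofs are in the appendices.

## 2. Preliminary Results

Throughout, $L=2d+1$ is odd. We write $\chi_k(r)=e^{2\pi \mathrm i kr/L}$ and $\hat x[k]=\sum_n x[n]\chi_k(n)$. The signal has mean zero and non-vanishing spectrum, that is,
$$w_k:=\tfrac2L|\hat x[k]|^2>0,\qquad k=1,\dots,d.$$
We put $a_k=\sqrt{w_k}$ and parametrize $\mathcal M$ by $\hat z_\theta[k]=e^{\mathrm i\theta_k}\hat x[k]$, where $\theta\in(\mathbb R/2\pi\mathbb Z)^d$. Indices extend to the nonzero residues modulo $L$ by $w_{-k}=w_k$ and $\theta_{-k}=-\theta_k$.

The correlation of $z_\theta$ with a shift of the signal is
$$c_r(\theta)=\langle z_\theta,\sigma_r x\rangle=\sum_{k=1}^d w_k\cos(\theta_k-2\pi kr/L).$$
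For every $\theta$, the vector $(\langle z_\theta,\sigma_r\epsilon\rangle/\tau)_r$ has the law of
$$G_r=\operatorname{Re}\sum_{k=1}^d a_kg_k\chi_k(r),$$
where the real and imaginary parts of the $g_k$ are independent standard normal variables. Hence
$$\mathcal L(z_\theta;x,\tau)=\mathrm{const}-F_\tau(\theta),\qquad F_\tau(\theta)=\tau\,\Phi\big(c(\theta)/\tau\big),\qquad \Phi(u)=\mathbb E\max_r(u_r+G_r).\tag{2.1}$$
Minima of the loss are thus maxima of $F_\tau$.

The vector $G$ is a nondegenerate Gaussian on the mean-zero hyperplane, so $\Phi$ is real analytic. It is invariant under shifts and under the reflection $r\mapsto-r$. Since $c_r(-\theta)=c_{-r}(\theta)$, the function $F_\tau$ is even. This recovers the result of [9] that the sign flips $\theta\in\{0,\pi\}^d$ are critical for every $\tau$. As $L$ is odd, no two sign flips are shifts of each other.

**Definition 2.1.** A *triad* is a multiset $T=\{k,l,n\}$ of nonzero residues with $k+l+n=0$, identified with its negative. Its *weight* is $w_T=w_kw_lw_n$. We also regard it as the linear form $T(\theta)=\theta_k+\theta_l+\theta_n$, defined up to sign. A sign flip *satisfies* $T$ if $\cos T(\theta)=1$, and *violates* $T$ otherwise.

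**Remark 2.2.** If $T(\theta)=0$ modulo $2\pi$ for all triads, then $k\mapsto e^{\mathrm i\theta_k}$, with $\theta_0=0$, is a character of $\mathbb Z_L$. In that case $z_\theta$ is a shift of $x$. Similarly, a vector $v\in\mathbb R^d$ annihilated by all triads defines a homomorphism $\mathbb Z_L\to\mathbb R$, so $v=0$. The triads therefore span the space of linear forms on $\mathbb R^d$.

### 2.1. Discriminants and Tie Densities

The discriminant of [9] consists of the observations for which two or more shifts align equally well. We need the Gaussian density along its strata.

**Definition 2.3.** Let $J\subset\mathbb Z_L$ have two or three elements, and fix $r\in J$. Let $f$ be the joint density of the differences $y_s=(u_s+G_s)-(u_r+G_r)$, $s\ne r$. The *tie density* $\rho_J(u)>0$ is obtained by setting $y_s=0$ for $s\in J$ and integrating $f$ over $y_s<0$ for $s\notin J$.

We write $p_r(u)$ for the probability that $r$ maximizes $u_r+G_r$. For three functions on $\mathbb Z_L$ and $|J|=3$, we write $\det_J$ for the determinant of their values on $J$.

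**Lemma 2.4.** *We have $\nabla\Phi(u)=p(u)$ and*
$$\nabla^2\Phi(u)[v,v]=\sum_{r<s}\rho_{rs}(u)(v_r-v_s)^2 .$$
*For nonzero $k,l,n$, the derivative $\nabla^3\Phi(0)[\chi_k,\chi_l,\chi_n]$ vanishes unless $k+l+n=0$. In that case it equals*
$$\tfrac12\sum_{|J|=3}\rho_J(0)\,\big|{\det}_J(1,\chi_k,\chi_{k+l})\big|^2 .$$

For a triad $T=\{k,l,n\}$ with $o_T\in\{1,3,6\}$ distinct orderings, and for a frequency $k$, define
$$D_T=\frac{o_T}{48}\sum_{|J|=3}\rho_J(0)\big|{\det}_J(1,\chi_k,\chi_{k+l})\big|^2,\qquad \lambda_k=\sum_{r<s}\rho_{rs}(0)|\chi_k(r)-\chi_k(s)|^2 .\tag{2.2}$$
These numbers depend continuously on the spectrum, and they are positive. For $D_T$, note that $J=\{0,1,2\}$ gives a Vandermonde determinant with distinct nodes. Our constructions require bounds that persist when some amplitudes tend to zero.

**Lemma 2.5.** *For $L\ge7$ there is a constant $C$, depending only on $L$, such that:*

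1. *If $1=w_1\ge w_2\ge w_k$ for $3\le k\le d$, then all $D_T$ and $\lambda_k$ lie in $[1/C,C]$.*
2. *If $L$ is prime, then $D_T\le CD_{T'}$ for every spectrum and all triads $T,T'$.*

Both lemmas are proved in Appendix A.

## 3. Critical Points

### 3.1. High-SNR Regime

By (2.1) and Lemma 2.4, with $u=c(\theta)/\tau$, we have $\nabla F_\tau=\sum_rp_r(u)\nabla c_r$ and
$$\nabla^2F_\tau[v,v]=\frac1\tau\sum_{r<s}\rho_{rs}(u)(\partial_vc_r-\partial_vc_s)^2+\sum_rp_r(u)\,\partial_v^2c_r .\tag{3.1}$$
If $u_r\le\max_s u_s-\Delta$, then $r$ can be a maximizer only when $\max_s|G_s|\ge\Delta/2$. Hence, for some $c>0$,
$$p_r(u)+\sum_{s\neq r}\rho_{rs}(u)=O(e^{-c\Delta^2}).\tag{3.2}$$

**Theorem 3.1.** *For every $x$ and all sufficiently small $\tau>0$, the local minima of the loss are exactly the shifts of $x$.*

*Proof.* On a small fixed ball around $\theta=0$, the function $c_0$ is strongly concave and exceeds every other $c_r$ by a fixed gap. By (3.1) and (3.2), $F_\tau$ is strictly concave there for small $\tau$. So $0$ is a local maximum and is the only critical point in the ball. The same holds at each shift of $x$.

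It remains to show that if $\theta^j$ is a local maximum of $F_{\tau_j}$, with $\tau_j\to0$ and $\theta^j\to\theta^*$, then $z_{\theta^*}$ is a shift of $x$. After passing to a subsequence,
$$u^j_r=\big(c_r(\theta^j)-\max_sc_s(\theta^j)\big)/\tau_j$$
converges in $[-\infty,0]$ for each $r$. Let $J$ be the nonempty set of indices with a finite limit. By (3.2), $p(u^j)$ concentrates on $J$.

For distinct $r,s\in J$, the density $\rho_{rs}(u^j)$ is bounded away from zero. Indeed, it integrates a fixed positive Gaussian density over the set where $G_s-G_r=u^j_r-u^j_s$ and $G_n-G_r<u_r^j-u_n^j$ for the other $n$. The first right-hand side is bounded, and the others are bounded below.

The Hessian (3.1) at $\theta^j$ is negative semidefinite, so the gradients $\nabla c_r(\theta^*)$, $r\in J$, coincide. Since $\nabla F_{\tau_j}(\theta^j)=0$, they all vanish. Thus $\theta^*_k-2\pi kr/L\in\pi\mathbb Z$ for all $k$ and all $r\in J$.

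Taking $k=1$ shows that $J$ has one element $r$, because $L$ is odd. The first sum in (3.1) is nonnegative, so $\nabla^2c_r(\theta^*)\preceq0$. This forces $\theta_k^*=2\pi kr/L$ for all $k$. ∎

### 3.2. Low-SNR Regime – Aligning with the Bispectrum

At high noise, the loss reduces to a bispectrum objective. The likelihood has the same form [5], with $D_T$ proportional to $o_T$.

**Proposition 3.2.** *As $\tau\to\infty$, in the $C^2$ norm on $\mathcal M$,*
$$F_\tau(\theta)=\mathrm{const}(\tau)+\tau^{-2}B(\theta)+O(\tau^{-3}),\qquad B(\theta)=\sum_TD_Tw_T\cos T(\theta).$$

*Proof.* Expand $\Phi$ at zero in (2.1), and use $c(\theta)=\frac12\sum_{k\ne0}w_ke^{-\mathrm i\theta_k}\chi_k$. The linear term vanishes because $p(0)$ is uniform. The matrix $\nabla^2\Phi(0)$ is circulant, so the quadratic term does not depend on $\theta$. By Lemma 2.4, the cubic term $\frac16\nabla^3\Phi(0)[c,c,c]$ equals $B$. Smoothness of $\Phi$ gives the remainder. ∎

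**Corollary 3.3.** *For all sufficiently large $\tau$, the global minima of the loss are exactly the shifts of $x$, and $-x$ is a nondegenerate local maximum.*

*Proof.* By Remark 2.2, the shifts of $x$ are the only global maxima of $B$, and they are nondegenerate. For large $\tau$, the global maxima of $F_\tau$ therefore lie in small balls around them on which $F_\tau$ is strictly concave. The centers of these balls are critical for every $\tau$, which proves the first claim. The signal $-x$ violates every triad, so $\nabla^2B$ is positive definite there. ∎

The point $-x$ behaves differently at low noise, and this forces additional critical points.

**Theorem 3.4.** *Let $L\ge7$, and suppose that the autocorrelation $c_r(0)$ attains its minimum at a single pair $\pm r$. Then there are noise levels $\tau_j\to\tau^*\in(0,\infty)$ and critical points $z_j\ne-x$ of $\mathcal L(\,\cdot\,;x,\tau_j)$ with $z_j\to-x$. For large $j$, these are not shifts of sign flips.*

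The hypothesis holds for all $w$ outside finitely many hyperplanes.

*Proof.* For odd $h\ge3$, at least two fifths of the $h$th roots of unity have negative real part. Hence $\cos(2\pi kr/L)<0$ for more than two residues $k$, and so for at least two $k\in\{1,\dots,d\}$. Choose $v\ne0$, supported on two such frequencies, with $\sum_kw_kv_k\sin(2\pi kr/L)=0$.

At $\theta=(\pi,\dots,\pi)$, the largest correlations are $c_r=c_{-r}$, and $\partial_vc_{\pm r}=0$. By (3.1) and (3.2),
$$\lim_{\tau\to0}\nabla^2F_\tau[v,v]=\sum_kw_kv_k^2\cos(2\pi kr/L)<0 .$$
For large $\tau$, this Hessian is positive definite by Corollary 3.3. Its determinant is analytic in $\tau$, so it is nonzero for some arbitrarily small values of $\tau$.

We now use the standard bifurcation theorem for critical points [6]. Suppose a smooth family of functions has a common critical point, which is nondegenerate with different Morse indices at two parameter values. Then other critical points accumulate at it at some intermediate value. This gives the $z_j$. The last claim holds because the shifts of sign flips form a finite set. ∎

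## 4. Sign Flips as Local Minima

Call a sign flip *stable* if $\nabla^2B$ is negative definite there. By Proposition 3.2, a stable sign flip is a nondegenerate local minimum of the loss for all sufficiently large $\tau$. Stability is an open condition on the spectrum.

**Lemma 4.1.** *There is $R>1$, depending only on $L$, such that the following holds under either hypothesis of Lemma 2.5. A sign flip is stable if each triad that it violates is a linear combination of satisfied triads that are at least $R$ times heavier.*

*Proof.* At a sign flip, $-\nabla^2B[v,v]=Q_+(v)-Q_-(v)$. Here $Q_+$ and $Q_-$ are the sums of $D_Tw_TT(v)^2$ over the satisfied and the violated triads, respectively.

There are finitely many triads, so the coefficients of the linear combinations can be bounded in terms of $L$. Cauchy–Schwarz and Lemma 2.5 give $Q_-\le (C'/R)\,Q_+$, with $C'$ depending only on $L$. For $R\ge 2C'$, we get $Q_+-Q_-\ge\frac13(Q_++Q_-)$. This is positive definite by Remark 2.2. ∎

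### 4.1. Short Signals

**Theorem 4.2.** *For every odd $L\ge13$, there is a nonempty open set of spectra for which a sign flip other than $x$ is a nondegenerate local minimum for all sufficiently large $\tau$.*

*Proof.* Let $t>0$ be small, and suppose first that $d\ge7$. Take
$$w_1=1,\qquad w_2=\dots=w_{d-2}=t^2,\qquad w_{d-1}=t^4,\qquad w_d=t^3,$$
and flip only frequency $d$. The triads
$$\{1,k,-k-1\}\quad(1\le k\le d-2),\qquad \{5,d-2,d-2\},\qquad\{1,d,d\}$$
are satisfied and have weight at least $t^6$. They span, because their vanishing on $v$ gives successively $v_k=kv_1$ for $k\le d-1$, then $Lv_1=0$, and then $v_d=0$.

A violated triad contains $\pm d$ exactly once. If it also contains $\pm1$, it is $\{1,d-1,-d\}$, of weight $t^7$. Otherwise its weight is at most $t^{3+2+2}=t^7$. Lemma 4.1 applies when $t\le1/R$.

For $L=13$, take $(w_1,\dots,w_6)=(t^4,t^2,t^5,t^6,t^8,1)$ and flip frequency $3$. The satisfied triads
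$$\{1,1,-2\},\ \{2,2,-4\},\ \{2,4,-6\},\ \{1,6,6\},\ \{3,3,-6\},\ \{2,5,6\}$$
span and have weight at least $t^{10}$. The violated triads are
$$\{1,2,-3\},\ \{3,4,6\},\ \{1,3,-4\},\ \{2,3,-5\},\ \{3,5,5\},$$
all of weight at most $t^{11}$. Since $13$ is prime, Lemma 4.1 applies again. ∎

**Remark 4.3.** For $L\le7$, no sign flip other than $x$ is a local minimum at high noise. Such a flip violates some triad, by Remark 2.2. For $L=3,5$ there are only $d$ triads. For $L=7$ there are four, and one is the sum of the other three, so at least two are violated. In each case fewer than $d$ triads are satisfied, and $\nabla^2B$ is positive on their common kernel.

### 4.2. Exponentially Many Minima

The triad $\{k,k,-2k\}$ determines $\theta_k$ from $\theta_{2k}$ only modulo $\pi$. We use this ambiguity at many frequencies $k_j$ at once. The obstacle is that each arithmetic progression $k_j+k_{j'}=2k_{j''}$ produces a triad that detects the flips. We suppress these triads with quadratic exponents, a device borrowed from Strassen's degenerations of tensors [10].

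**Setting 4.4.** Let $m=\lfloor L/140\rfloor\ge4$. Put $q=37m$ and $k_j=6m+3j$ for $1\le j\le m$. For $t,\nu\in(0,1)$, define a reference spectrum $w^0$ as follows.

| frequency | $1,\ 2$ | $6$ | $k_j$ | $2k_j$ | $q$ | $q+k_j$ with $3\mid j$ | all others |
|---|---|---|---|---|---|---|---|
| $w^0$ | $1$ | $t^{2m^2}$ | $\nu t^{j^2}$ | $t^{2m^2-2j^2}$ | $\nu$ | $1$ | $\nu^3$ |

A spectrum is *admissible* if $w_k=w_k^0e^{-h_k}$ with $0=h_1\le h_2\le h_k\le U$ for $3\le k\le d$. The parameters are chosen in this order: $U$ large in terms of $L$, then $t$ small, then $\nu$ small.

Lemma 2.5(1) applies to every admissible spectrum. Scaling $x$ is equivalent to scaling $\tau$, so the normalization $w_1=1$ is immaterial.

The *main triads* are:

- the triad $\{1,1,-2\}$;
- the *chain triads* $\{6,2k_j,-2k_{j+1}\}$ for $j<m$;
- the *doubling triads* $\{k_j,k_j,-2k_j\}$;
- the triads $\{q,k_j,-q-k_j\}$ for $3\mid j$.

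**Lemma 4.5.** *The main triads are linearly independent. Let $\omega=\nu^2t^{2m^2}$ and $\nu\le t^{2m^2+2}$. For an admissible spectrum, each main triad has weight at least $e^{-3U}\omega$, and every other triad has weight at most $t^2\omega$.*

*Proof.* In the order listed, each main triad involves a frequency absent from the earlier ones. This gives independence.

Under $w^0$, the doubling triads have weight exactly $\omega$, and the other main triads are at least as heavy. Passing to $w$ multiplies each weight by a factor in $[e^{-3U},1]$.

A triad with a frequency in the last column of the table has weight at most $\nu^3\le t^2\omega$. The remaining frequencies are at most $46m<L/3$, so triads among them are integer relations $k+l=n$. These frequencies form five groups, contained in
$$\{1,2,6\},\quad[6m+3,\,9m],\quad[12m+6,\,18m],\quad\{37m\},\quad[43m+9,\,46m].$$
The spacings in the second, third and fifth groups are $3$, $6$ and $9$. Comparing ranges and spacings leaves only two kinds of relations besides the main triads.

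- The relation $6+k_j=k_{j+2}$ has weight at most $\omega t^{j^2+(j+2)^2}$.
- The relation $k_j+k_{j'}=2k_{(j+j')/2}$, with $j-j'$ even and nonzero, has weight at most $\omega t^{(j-j')^2/2}$.

Both weights are at most $t^2\omega$. ∎

**Theorem 4.6.** *In Setting 4.4, there is a nonempty open set of spectra, all multiples of admissible ones, with the following property. For all sufficiently large $\tau$, at least $2^{m-2}$ sign flips are nondegenerate local minima of the loss, while the shifts of $x$ are its only global minima.*

*Proof.* We first separate the weights. Since $L$ is odd, a triad is determined by its three frequencies taken up to sign. For $T\ne T'$, the function $\log(w_T/w_{T'})$ is therefore affine and nonconstant in $(h_2,\dots,h_d)$.

The condition $|\log(w_T/w_{T'})|\le\log R$ defines a slab, and the number and widths of these slabs depend only on $L$. The admissible region contains a ball of radius proportional to $U$. For large $U$, it thus contains an open set on which any two weights differ by a factor greater than $R$. Fix a spectrum in this set.

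List the triads by decreasing weight, and keep each one that is independent of its predecessors. This gives a basis $\mathcal B$ of $d$ triads. Every other triad is a combination of members of $\mathcal B$ that are at least $R$ times heavier. By Lemma 4.1, every sign flip that satisfies all of $\mathcal B$ is stable. If $t^2<e^{-3U}$, then $\mathcal B$ contains all main triads, by Lemma 4.5.

Identify the sign flips with $\mathbb F_2^d$, so that satisfying a triad is one linear equation. The $m$ doubling equations say that no frequency $2k_j$ is flipped. Given these, each of the $m-1$ chain equations says that frequency $6$ is not flipped. Hence $m-2$ of the $d$ equations are redundant, and there are at least $2^{m-2}$ solutions. The claim about global minima is Corollary 3.3. ∎

The frequencies $k_j$ carry little energy, but their signs are passed on to the frequencies $q+k_j$. When the latter have comparable amplitudes, most of the resulting minima are nearly orthogonal to every shift of the signal. In this variant we do not claim that the minima are sign flips.

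**Proposition 4.7.** *Take an admissible spectrum with $h_{q+k_j}\le1$ for all $3\mid j$. For all sufficiently large $\tau$, the loss has $2^{m-2}$ local minima that are distinct up to shift. All but a fraction $1/L$ of them satisfy*
$$\max_r|\langle z,\sigma_rx\rangle|\le C_0\sqrt{\frac{\log L}{L}}\;\|x\|^2,$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $H$ be the subgroup of phases on which all main triads vanish. For $\varepsilon\in\{\pm1\}^m$ with $\varepsilon_1=\varepsilon_2=1$, define $H_\varepsilon\subset H$ by
$$e^{\mathrm i\theta_{k_j}}=\varepsilon_je^{\mathrm i(\phi+j\psi)},\quad\theta_{2k_j}=2\theta_{k_j},\quad\theta_6=2\psi,\quad\theta_2=2\theta_1,\quad\theta_{q+k_j}=\theta_q+\theta_{k_j}\ \ (3\mid j).$$
Here $\phi$, $\psi$ and the remaining phases are free. These sets are distinct, shift-invariant cosets of a connected subgroup with the same dimension as $H$. They are therefore components of $H$.

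Choose $\delta=\delta(L)\le1/L$ so that the closed $\delta$-neighborhoods of the components of $H$ are disjoint. On their boundaries, the sum of $1-\cos T(\theta)$ over the main triads is bounded below by a positive constant. By Lemmas 2.5 and 4.5, the value of $B$ there is smaller than anywhere on $H$ by at least $(ce^{-3U}-Ct^2)\omega$. The constants depend only on $L$, so this gap is positive for small $t$. For large $\tau$, each neighborhood thus contains a local maximum of $F_\tau$.

The frequencies other than the $q+k_j$ with $3\mid j$ have total power at most $4$. For $\theta\in H_\varepsilon$, it follows that
$$|c_r(\theta)|\le4+\sup_\alpha\Big|\sum_{3\mid j}w_{q+k_j}\varepsilon_je^{\mathrm ij\alpha}\Big|.$$
Following Salem and Zygmund [8], apply a subgaussian tail bound on a grid of $L^2$ values of $\alpha$. This shows that the supremum is $O(\sqrt{L\log L})$ for all but a fraction $1/L$ of the $\varepsilon$. Finally, $\|x\|^2\ge\lfloor m/3\rfloor/e$, and moving $\theta$ by $\delta$ changes $c_r$ by at most $\delta\|x\|^2$. ∎

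**Remark 4.8.** The arguments concerning $B$ in this section use only that the $D_T$ are comparable. They therefore produce the same local minima for the function $F^+$ of [5, Theorem 4.28], which governs the high-noise likelihood of generic signals. For that function, they confirm the range of odd $L\ge13$ suggested in [5] and give exponentially many minima.

## 5. Reconstruction Algorithm

We now show that the spurious minima attract almost all initializations. One step of infinite-data MCA aligns $x+\epsilon$ to $z_\theta$, takes the expectation, and keeps the Fourier phases of the result.

**Lemma 5.1.** *As $\tau\to\infty$, uniformly in $\theta$, one MCA step changes the phases by*
$$\Delta\theta_k=\tau^{-3}\Big(\frac{\partial_kB(\theta)}{\lambda_kw_k}+o(1)\Big).$$

*Proof.* Let $r^*$ maximize $c_r(\theta)+\tau G_r$. Then $\Delta\theta_k=\arg Y_k$, where
$$Y_k=\mathbb E\big[\chi_k(r^*)(a_ke^{-\mathrm i\theta_k}+\tau g_k)\big].$$
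Differentiating $F_\tau(\theta)=\mathbb E\max_r\langle z_\theta,\sigma_r(x+\epsilon)\rangle$ under the expectation gives
$$a_k\operatorname{Im}Y_k=\partial_kF_\tau=\tau^{-2}\big(\partial_kB+o(1)\big).$$
Moreover, $\operatorname{Re}Y_k/\tau$ converges uniformly to $\mathbb E\operatorname{Re}[g_k\chi_k(\arg\max_rG_r)]$. By Gaussian integration by parts, this limit is $a_k\nabla^2\Phi(0)[\chi_k,\overline{\chi_k}]=a_k\lambda_k>0$. Taking the argument of $Y_k$ proves the claim. ∎

**Theorem 5.2.** *Let $x$ have an admissible spectrum, and let $\tau$ be sufficiently large. From a uniformly random point of $\mathcal M$, infinite-data MCA converges to a shift of $x$ with probability at most*
$$2^{-m}+(17/18)^{\lfloor(m-1)/3\rfloor}.$$

The proof is in Appendix B. The phases at $6$ and $2k_j$ settle first, while those at $k_j$ are nearly frozen. The latter then fall into one of two wells according to their initial values.

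**Remark 5.3.** The proof tolerates a sufficiently small additional error in every step. The empirical aligned average converges almost surely to its expectation, uniformly in the template, because the alignment cones are intersections of $L-1$ half-spaces and so form a VC class. For almost every data sequence, the bound therefore also holds for MCA on $\mathcal M$ with sufficiently many observations.

## 6. Conclusion and Outlook

We have shown that noise can create exponentially many local minima in the MCA loss. There are no spurious minima at low noise. At high noise, the largest possible number of locally minimizing sign flips is $2^{\Theta(L)}$, and random initialization can fail with overwhelming probability even though the true signal is the global minimizer.

Our examples have a very large dynamic range, and we give no explicit bound on the required noise level. They do not decide whether signals with nearly flat spectra have spurious minima. The lengths $L=9$ and $L=11$ and the optimal constant in the exponent also remain open.

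## Appendix A. Proofs from Section 2

*Proof of Lemma 2.4.* Define
$$\Phi_\kappa(u)=\kappa^{-1}\,\mathbb E\log\sum_re^{\kappa(u_r+G_r)},$$
and let $\mu$ be the random probability measure with $\mu_r\propto e^{\kappa(u_r+G_r)}$. The smoothed maximum differs from the maximum by at most $\kappa^{-1}\log L$. Differentiating the Gaussian density shows that all derivatives of $\Phi_\kappa$ converge to those of $\Phi$ as $\kappa\to\infty$. The $j$th derivative of $\Phi_\kappa$ is $\kappa^{j-1}$ times the expected $j$th cumulant under $\mu$. In particular, $\nabla\Phi=p$.

We claim that
$$\kappa^{|J|-1}\,\mathbb E\prod_{s\in J}\mu_s\longrightarrow\frac{\rho_J(u)}{(|J|-1)!}.\tag{A.1}$$
In the notation of Definition 2.3, substitute $y_s=\eta_s/\kappa$ for $s\in J$, with $\eta_r=0$. The product of the $\mu_s$ is at most
$$K(\eta)=\prod_{s\in J}\frac{e^{\eta_s}}{\sum_{n\in J}e^{\eta_n}}.$$
It tends to $K(\eta)$ if all remaining $y_s$ are negative, and to zero if one is positive. The function $K$ is the Jacobian of the softmax map onto the probability simplex, so its integral is $1/(|J|-1)!$. Dominated convergence proves (A.1).

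The formula for $\nabla^2\Phi$ now follows from $\operatorname{Var}_\mu(v)=\sum_{r<s}\mu_r\mu_s(v_r-v_s)^2$.

By shift invariance, $\nabla^3\Phi(0)[\chi_k,\chi_l,\chi_n]$ vanishes unless $k+l+n=0$. By reflection invariance, it is real. When $\chi_k\chi_l\chi_n=1$, the real part of the joint cumulant is
$$1-|\mu(\chi_k)|^2-|\mu(\chi_l)|^2-|\mu(\chi_n)|^2+2\operatorname{Re}\big[\mu(\chi_k)\mu(\chi_l)\mu(\chi_n)\big].$$
This is the Gram determinant of $1,\chi_k,\chi_{k+l}$ in $L^2(\mu)$. By Cauchy–Binet, it equals
$$\sum_{|J|=3}\big|{\det}_J(1,\chi_k,\chi_{k+l})\big|^2\prod_{s\in J}\mu_s .$$
Applying (A.1) completes the proof. ∎

*Proof of Lemma 2.5.* For prime $L$, every minor of the Fourier matrix is nonzero, by Chebotarev's theorem [11]. All determinants in (2.2) are then comparable, which proves (2).

For (1), all constants depend only on $L$. The number $\rho_J(0)$ is at most the density at zero of $(G_s-G_r)_{s\in J\setminus\{r\}}$. The first harmonic alone gives this vector a nondegenerate covariance, since three distinct points on a circle are not collinear. This proves the upper bounds. For the lower bounds, it suffices to bound $\rho_{012}(0)$ and $\rho_{01}(0)$ from below.

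Given $g_2,\dots,g_d$, the equations $G_0=G_1=G_2$ determine a value $g_1^*$ of $g_1$. At this value, $Z_r=G_r-G_0$ is a fixed real-linear function of $(a_kg_k)_{k\ge2}$, and
$$\rho_{012}(0)=c\,\mathbb E\big[e^{-|g_1^*|^2/2}\,\mathbf 1\{Z_r<0\text{ for all }r\notin\{0,1,2\}\}\big].$$
Consider the trigonometric polynomial
$$P(r)=\Big(1-\cos\tfrac{2\pi(r-1)}L\Big)\Big(\cos\tfrac{2\pi(r-1)}L-\cos\tfrac{2\pi}L\Big).$$
It has degree two, vanishes on $\{0,1,2\}$, and is negative elsewhere on $\mathbb Z_L$. Write its second harmonic as $\operatorname{Re}(\gamma\chi_2)$.

Suppose that $|g_2-M\gamma|\le1$ and $|g_k|\le1$ for $k\ge3$. Since $a_k\le a_2$, we have $Z/a_2=MP+O(1)$. For a large constant $M$, this is negative off $\{0,1,2\}$. The event has probability bounded below, and $g_1^*$ is bounded on it. Hence $\rho_{012}(0)\ge c'>0$.

For $\rho_{01}(0)$, write the first harmonic as $A\cos\frac{2\pi(r-1/2)}L+A'\sin\frac{2\pi(r-1/2)}L$, with $A,A'$ independent standard normal variables. The equation $G_0=G_1$ determines $A'$. If $|g_k|\le1$ for $k\ge2$, this value is bounded. If also $A\in[M,M+1]$ with $M$ large, every other $G_r$ is smaller than $G_0$. Hence $\rho_{01}(0)$ is bounded below as well. ∎

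## Appendix B. Proof of Theorem 5.2

Fix $L$, $U$ and a sufficiently small $t$. Constants may depend on these, but not on $\nu$ or $\tau$. Take $\tau$ so large that $\tau^{-3}$ and the $o(1)$ term in Lemma 5.1 are at most $\nu^2$. We let each iteration advance time $s$ by $\tau^{-3}$. A triad containing $k$ contributes to the velocity of $\theta_k$ at most a constant times the product of its other two powers.

**The fast phases.** Let $y=(\theta_6,\theta_{2k_1},\dots,\theta_{2k_m})$ and $\alpha_j=\theta_{2k_{j+1}}-\theta_{2k_j}-\theta_6$. Apart from the chain triads, each triad involving $y$ contains either two frequencies $k_j$ or a frequency of power at most $\nu^3$. Therefore
$$\Delta y=\tau^{-3}\big(X(y)+O(\nu^2)\big),$$
where $X$ is the gradient of $E=\sum_jb_j\cos\alpha_j$ in a constant diagonal metric.

By Lemma 2.5, the $b_j$ and the metric coefficients lie in a fixed compact subset of $(0,\infty)$. It suffices to prove the theorem along any sequence of admissible spectra, with $\nu\to0$, on which they converge.

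In the variables $\alpha$, the limiting flow is $\dot\alpha=K\nabla E(\alpha)$, with $K$ constant and positive definite. The function $E$ is Morse, and its only local maximum is $\alpha=0$. By the stable manifold theorem, almost every trajectory converges to it, at an exponential rate. Hence $y$ tends to a limit $y^\infty$ that depends only on $y(0)$.

Fix a small $\delta>0$. Choose $s_0$ so that, with probability at least $1-2^{-m}$, the limiting flow is within $\delta$ of $y^\infty$ at time $s_0$. We work on this event, which depends only on $y(0)$. By Gronwall's inequality, the MCA iterates are then within $2\delta$ of $y^\infty$ at time $s_0$, once $\nu$ is small.

Near $\alpha=0$, in the norm given by the inverse of the corresponding matrix $K$, each step satisfies
$$\|\alpha+\Delta\alpha\|\le(1-c\tau^{-3})\|\alpha\|+C\tau^{-3}\nu^2 .$$
Thus $|\alpha(s)|\le C\delta e^{-c(s-s_0)}+C\nu^2$ for $s\ge s_0$. Put $s_1=\nu^{-1/2}$. Summing the steps gives
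$$|y(s_1)-y^\infty|\le C\delta+o(1).\tag{B.1}$$
After time $s_1$, both $\alpha$ and the velocity of $y$ are $O(\nu^2)$.

**The slow phases.** Let $3\nmid j$ and $\beta_j=2\theta_{k_j}-\theta_{2k_j}$. The only main triad containing $k_j$ is its doubling triad. By Lemmas 2.5 and 4.5, for small $t$ and $\nu$,
$$\Delta\theta_{k_j}=-\tau^{-3}\gamma_j(\sin\beta_j+\eta_j),\qquad c\nu\le\gamma_j\le C\nu,\qquad|\eta_j|\le\tfrac14 .$$
So $\theta_{k_j}$ moves by $O(\nu^{1/2})$ before time $s_1$. Afterwards,
$$\Delta\beta_j=-2\tau^{-3}\gamma_j(\sin\beta_j+\eta_j'),\qquad|\eta_j'|\le\tfrac12 .$$
The arc $|\beta_j|\le\pi/2$ is therefore forward invariant from time $s_1$ on.

**A conserved sign.** Let $j\equiv2\pmod3$ with $j+2\le m$, and put $\zeta_j=\theta_{k_{j+2}}-\theta_{k_j}-\theta_6$. Modulo $2\pi$,
$$2\zeta_j=\beta_{j+2}-\beta_j+\alpha_j+\alpha_{j+1}.$$
Consider the region where $|\beta_j|,|\beta_{j+2}|\le\pi/2$ and $\alpha$ is small, and take representatives of these angles in $(-\pi,\pi)$. On this region,
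$$S_j=\exp\Big(\mathrm i\zeta_j-\tfrac{\mathrm i}2(\beta_{j+2}-\beta_j+\alpha_j+\alpha_{j+1})\Big)$$
is continuous with values in $\{\pm1\}$. It equals $1$ at every shift of $x$. Since the steps are small, an iterate that lies in the region with $S_j=-1$ at time $s_1$ remains there with $S_j=-1$ forever. It cannot converge to a shift of $x$.

Condition on $y(0)$. Evaluate $\beta_j$, $\beta_{j+2}$ and $S_j$ using $y^\infty$ and the initial values of $\theta_{k_j}$ and $\theta_{k_{j+2}}$. These two phases are independent and uniform, and adding $\pi$ to one of them reverses $S_j$ without changing the $\beta$'s. Hence the event
$$|\beta_j|\le\pi/3,\qquad|\beta_{j+2}|\le\pi/3,\qquad S_j=-1$$
has probability $1/18$. By (B.1), for small $\delta$ and $\nu$, this event implies that the iterate at time $s_1$ is trapped as above.

The $\lfloor(m-1)/3\rfloor$ pairs $\{j,j+2\}$ are disjoint, so these events are conditionally independent. None of them occurs with probability $(17/18)^{\lfloor(m-1)/3\rfloor}$. Adding the excluded probability $2^{-m}$ proves the theorem. ∎
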